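# An Error Floor for Bayesian Permeability Estimation from Darcy Velocity Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov Chain Generative Adversarial Networks (MCGANs) were tested on the recovery of a lognormal permeability from the velocity of a Darcy flow across a square. We ask how accurate any method can be on this problem, under the untruncated Matérn prior of smoothness 3/2. On the square, we prove that the mean squared error has a positive floor, even if the entire velocity field is known exactly. We identify the floor in the limit of small prior variance. In that limit, at the correlation length of the original experiment, the relative root mean squared error is at least 37%. On the cube the floor disappears: the velocity determines the permeability almost surely, although every velocity field has infinitely many preimages. However, with $N_y$ sensors and Gaussian noise of level $\tau$, the mean squared error is at least of order $1/\log(2+N_y/\tau^2)$.

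## 1. Introduction

Bayesian inversion combines a prior with a physical model to estimate unknown fields from indirect data [2]. Generative models can make this much cheaper. In the MCGAN method of Mücke, Sanderse, Bohté and Oosterlee [1], one generator replaces both the prior and the PDE solver. Their high-dimensional test case is Darcy flow with velocity sensors, where they report relative errors of 0.09 for the horizontal velocity and 0.26 for the log-permeability.

Existing theory does not say how far the second number can be reduced. Perturbation bounds [1, 3, 4] compare an approximate posterior with the exact one, without describing the accuracy of the latter. The statistical theory of Darcy's problem gives polynomial rates [5, 6], but for pressure data and an injective forward map.

With velocity data, injectivity fails. The level sets of the pressure can be relabeled, and the permeability adjusted, without changing the flow. This is known from current density imaging [7, 8], where an additional voltage measurement along a curve joining the electrodes restores uniqueness [8]. Non-uniqueness alone gives no Bayesian lower bound, because a prior can identify a parameter that the likelihood does not [9]. Directions invisible to the data were recently studied for learned priors in [10], where a groundwater example is treated by linearization.

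In this paper we settle the question for the nonlinear problem with the Matérn-3/2 prior. On the square, the prior does not resolve the ambiguity, and a positive error remains. On the cube, it resolves the ambiguity completely, but no faster than logarithmically. Thus counting solutions gives the wrong answer in three dimensions. We know of no earlier result deciding either case.

The proofs use several ideas from elsewhere. Splitting a vector field into an adapted rotation and a Cameron–Martin shift comes from analysis on path space [11, 12]. Here frequency plays the role of time, and coefficients are frozen at lower frequencies as in Bony's paraproducts [13]. The passage from integration by parts to risk bounds is the van Trees argument [14]. Recovery from fine-scale quadratic statistics is in the spirit of [15].

Section 2 describes the problem and Section 3 states the theorems. Section 4 relates them to the experiment in [1], and Section 5 concludes. The proofs are in the appendices.

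## 2. Notation, Problem Setting, and Preliminaries

### 2.1. Problem Setting

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$. Given a log-permeability $m\in C^1(\bar\Omega)$, the pressure $p$ and velocity $\mathbf v$ solve

$$\mathbf v=-e^m\nabla p,\qquad \nabla\cdot\mathbf v=0,\qquad p|_{x_1=0}=1,\qquad p|_{x_1=1}=0, \tag{1}$$

with $\mathbf v\cdot\mathbf n=0$ on the other faces, which we call walls. The prior is $m=\sigma w$, where $w$ is a centered stationary Gaussian field with covariance

$$c_\kappa(x)=(1+\kappa|x|)e^{-\kappa|x|}.$$

This is the Matérn covariance with smoothness $3/2$ and correlation length $l=\sqrt3/\kappa$. We write $\mathcal H$ for the Cameron–Martin space of $w$ on $\Omega$. It equals $H^s(\Omega)$, $s=(d+3)/2$, with an equivalent norm.

The observations are

$$y_i=\mathbf a_i\cdot\mathbf v(x^{(i)})+\tau\varepsilon_i,\qquad i=1,\dots,N_y. \tag{2}$$

The locations $x^{(i)}$ and unit vectors $\mathbf a_i$ are fixed. The $\varepsilon_i$ are standard normal and independent of each other and of $m$. An estimator $\hat m$ is any measurable function of the observations and of independent randomness. This includes the output of any trained generator combined with any sampler.

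Every estimator satisfies

$$\mathbb E\|\hat m-m\|_{L^2(\Omega)}^2\ \ge\ \mathcal R_d(\sigma):=\mathbb E\big\|m-\mathbb E[m\mid\mathbf v]\big\|_{L^2(\Omega)}^2 .$$

We call $\mathcal R_d(\sigma)$ the *error floor*. It is the infimum of the risk over all experiments (2). Indeed, if each velocity component is measured along a dense sequence of points, averaging along convergent subsequences recovers $\mathbf v$. By martingale convergence, the risk of the posterior mean then decreases to $\mathcal R_d(\sigma)$. For $d=2$ it suffices to measure $v_1$, as in [1], since the stream function $\int_0^{x_2}v_1$ determines $\mathbf v$.

### 2.2. Relabeling the Pressure

Let $\psi$ be a real polynomial with $\int_0^1\psi=0$. For small $|t|$, the pair

$$m^{t}=m-\log\big(1-t\psi(p)\big),\qquad p^{t}=p-t\int_0^p\psi$$

solves (1) with the same velocity as $(m,p)$. Differentiating at $t=0$ gives

$$D\mathbf v(m)\,[\psi(p)]=0. \tag{3}$$

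The question is whether the prior can distinguish $m^t$ from $m$. The Cameron–Martin theorem does not answer this. The direction $\psi(p)$ depends on $m$, and elliptic regularity only provides fewer than $5/2$ derivatives for it, whereas $s\ge5/2$.

## 3. The Error Floor

### 3.1. Positivity on the Square

**Theorem 1.** *Let $d=2$ and $\sigma,\kappa>0$. For each $x\in\bar\Omega$, the conditional law of $m(x)$ given $\mathbf v$ is almost surely absolutely continuous. In particular, $\mathcal R_2(\sigma)>0$.*

The proof is in Appendix B. It rests on a cancellation. The roughest part of $\psi(p)$ is $(-\Delta)^{-1}(b\cdot\nabla m)$ with $b=\nabla[\psi(p)]$. At high frequency this operator is nearly antisymmetric, so it acts on the Gaussian coefficients of $m$ almost as a rotation. In two dimensions, the deviation from a rotation is summable over scales.

### 3.2. Size of the Floor

Let $\mathcal K\subset\mathcal H$ be the closed subspace of functions that depend only on $x_1$ and have mean zero. Let $(h_i)$ be an orthonormal basis of $\mathcal K$.

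**Theorem 2.** *Let $d=2$ and $\kappa>0$. Then*

$$\lim_{\sigma\to0}\frac{\mathcal R_2(\sigma)}{\sigma^2}=\mathcal R_*:=\sum_i\|h_i\|_{L^2(\Omega)}^2,$$

*and*

$$\frac4{\kappa+5}-\frac{6\pi}{\kappa(\kappa+5.5)}\ \le\ \mathcal R_*\ \le\ \frac4\kappa. \tag{4}$$

The proof is in Appendix C. The two bounds agree to leading order for short correlation lengths, giving $\mathcal R_*=4l/\sqrt3+O(l^2)$.

### 3.3. Disappearance of the Floor on the Cube

**Theorem 3.** *Let $d=3$ and $\sigma,\kappa>0$.*

*(i) The field $m$ is almost surely equal to a measurable function of $\mathbf v$, so $\mathcal R_3(\sigma)=0$.*

*(ii) There is $c=c(\sigma,\kappa)>0$ such that, for every experiment (2) and every estimator,*

$$\mathbb E\|\hat m-m\|_{L^2(\Omega)}^2\ \ge\ \frac{c}{\log(2+N_y/\tau^2)}.$$

The proof is in Appendix D. The missing information is found at a wall, where the values and the normal derivative of $m$ are independent under the prior. Relabeling the pressure disturbs this independence. On the two-dimensional wall of a cube, the disturbance can be detected by averaging over dyadic scales.

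## 4. Results for the Darcy Test Case

Since $\mathbb E\|m\|_{L^2}^2=\sigma^2$, the best relative root mean squared error on the square is $\sqrt{\mathcal R_2(\sigma)}/\sigma$. Table 1 evaluates (4).

*Table 1: Bounds on the best relative error as $\sigma\to0$, rounded outwards.*

| Correlation length $l$ | Lower bound | Upper bound |
|---|---|---|
| 0.2, as in [1] | 0.37 | 0.68 |
| 0.1 | 0.36 | 0.49 |
| 0.05 | 0.29 | 0.34 |

The parameter errors reported in [1] are 0.26 for MCGAN and 0.42 for ensemble Kalman inversion. They concern one realization, with $\sigma=0.5$ and a prior truncated to 1089 modes. Table 1 concerns an average over the untruncated prior as $\sigma\to0$, so there is no contradiction. At $\sigma=0.5$, Theorem 1 gives a positive floor but no numerical value. The comparison suggests that the reported errors are of the size forced by the experiment itself.

## 5. Conclusion

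For the Matérn-3/2 prior on the square, no generator, sampler or number of velocity sensors makes the permeability error vanish. On the cube it can vanish, but a mean squared error $\epsilon$ requires $2+N_y/\tau^2\ge e^{c/\epsilon}$. We have not proved a matching upper rate on the cube, nor an explicit value for the planar floor at a fixed variance.

## References

[1] N. T. Mücke, B. Sanderse, S. M. Bohté, C. W. Oosterlee, Markov chain generative adversarial neural networks for solving Bayesian inverse problems in physics applications, arXiv:2111.12408.

[2] A. M. Stuart, Inverse problems: a Bayesian perspective, Acta Numerica 19 (2010).

[3] B. Sprungk, On the local Lipschitz stability of Bayesian inverse problems, Inverse Problems 36 (2020).

[4] B. Hosseini, Z. Huang, Error analysis of Bayesian inverse problems with generative priors, arXiv:2601.17374.

[5] M. Giordano, R. Nickl, Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem, Inverse Problems 36 (2020).

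[6] Y. Liu, X. Chang, Q. Hu, Minimax estimation of linear functionals in the Darcy inverse problem, arXiv:2611.01290.

[7] Y. Z. İder, S. Onart, W. R. B. Lionheart, Uniqueness and reconstruction in magnetic resonance–electrical impedance tomography, Physiol. Meas. 24 (2003).

[8] A. Nachman, A. Tamasan, J. Veras, A weighted minimum gradient problem with complete electrode model boundary conditions for conductivity imaging, SIAM J. Appl. Math. 76 (2016).

[9] J.-P. Florens, A. Simoni, Revisiting identification concepts in Bayesian analysis, arXiv:2110.09954.

[10] A. Siahkoohi, S. Alemohammad, Priors learned from legacy reconstructions inherit undetectable overconfidence, arXiv:2607.21721.

[11] B. K. Driver, A Cameron–Martin type quasi-invariance theorem for Brownian motion on a compact Riemannian manifold, J. Funct. Anal. 110 (1992).

[12] A. B. Cruzeiro, P. Malliavin, Renormalized differential geometry on path space: structural equation, curvature, J. Funct. Anal. 139 (1996).

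[13] J.-M. Bony, Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires, Ann. Sci. Éc. Norm. Supér. 14 (1981).

[14] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995).

[15] E. Anderes, S. Chatterjee, Consistent estimates of deformed isotropic Gaussian random fields on the plane, Ann. Statist. 37 (2009).

[16] M. Bachmayr, A. Cohen, G. Migliorati, Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients, arXiv:1603.05559.

[17] D. Nualart, The Malliavin Calculus and Related Topics, 2nd ed., Springer, 2006.

[18] D. Gilbarg, N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer, 2001.

[19] L. Hörmander, The Analysis of Linear Partial Differential Operators III, Springer, 1985.

## Appendix A. Integration by Parts along a Relabeling

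Implicit constants may depend on $d$, $\kappa$, an upper bound for $\sigma$, and the objects $\psi,m^*,\varrho$ below. They do not depend on the scales $j$ and $J$.

### A.1. The Prior

We extend the prior periodically, following [16]. Multiply $c_\kappa$ by a smooth, compactly supported radial cutoff that equals one on a large ball. As the cutoff is dilated, the removed part tends to zero in Schwartz space. Since $\hat c_\kappa$ is a positive multiple of $(\kappa^2+|\xi|^2)^{-s}$, the truncated covariance eventually has a positive Fourier transform.

Periodizing on a large torus $\mathbb T$, with frequency lattice $\Gamma$, we may therefore regard $w$ as a stationary field on $\mathbb T$ with covariance $\sum_{\xi\in\Gamma}\lambda(\xi)e_\xi$, where $e_\xi=e^{i\xi\cdot x}$. The function $\lambda$ is smooth, positive and radial, and

$$\lambda(\xi)\sim C|\xi|^{-d-3},\qquad |\nabla\log\lambda(\xi)|\lesssim(1+|\xi|)^{-1}.$$

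The Cameron–Martin space $\mathcal H_{\mathbb T}$ has squared norm $\sum|\hat u(\xi)|^2/\lambda(\xi)$. Extension with minimal norm is a linear isometry $\mathcal E:\mathcal H\to\mathcal H_{\mathbb T}$.

Let $\Gamma_0=\{\xi\in\Gamma:|\xi|<1\}$ and $\Gamma_j=\{\xi\in\Gamma:2^{j-1}\le|\xi|<2^j\}$. Write $u_j$ for the Fourier projection of $u$ onto $\Gamma_j$, and $u_{<j}=\sum_{i<j}u_i$. The blocks $w_j$ are independent and have pointwise variance $O(2^{-3j})$. Hence $w$ is a Gaussian element of the separable Banach space $B$ defined by

$$\|u\|_B^{60}=\sum_j2^{87j}\|u_j\|_{L^{60}}^{60}.$$

This expression is a continuous polynomial in real $u$, so $B$ has smooth radial cutoff functions. Bernstein's inequality gives

$$\|\nabla^ku_j\|_\infty\lesssim2^{j(k-1.4)}\|u\|_B. \tag{5}$$

In particular $B\subset C^1$. Also, $\|u_{<j}\|_B\le\|u\|_B$ and $u_{<j}\to u$ in $B$.

We use two standard Gaussian facts. Hilbert–Schmidt (HS) norms are always taken with domain $\mathcal H_{\mathbb T}$.

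First, a bounded operator $S$ from $B$ to a Hilbert space satisfies $\|S\|_{HS}^2=\mathbb E\|Sw\|^2\lesssim\|S\|^2$.

Second, let $U:B\to\mathcal H_{\mathbb T}$ be bounded and $C^1$, with bounded derivative. By [17, Proposition 1.3.1], there is a function $\delta U$ of $m$ such that

$$\mathbb E[DF\,U]=\mathbb E[F\,\delta U],\qquad \mathbb E(\delta U)^2\le\sigma^{-2}\,\mathbb E\|U\|^2+\mathbb E\|DU\|_{HS}^2, \tag{6}$$

for all bounded $C^1$ functions $F$ with bounded derivative.

### A.2. Elliptic Estimates

Let $\mathcal G=(-\Delta)^{-1}$ on $\Omega$, with zero Dirichlet data at $x_1\in\{0,1\}$ and zero Neumann data on the walls.

**Lemma 1.** *(a) $\mathcal G$ is bounded from $L^2$ to $H^2$, from $H^1$ to $H^3$, and from $L^4$ to $W^{2,4}$.*

*(b) Each real $m^*\in C^1(\bar\Omega)$ has a complex neighborhood on which $m\mapsto p(m)$ is bounded and holomorphic into $W^{2,4}\subset C^1(\bar\Omega)$. On this neighborhood, $\|p(m)-p(m')\|_{H^1}\lesssim\|m-m'\|_\infty$.*

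*Proof.* (a) Odd reflection in $x_1$ and even reflection in the other variables reduce the $L^2$ and $L^4$ bounds to the periodic case. Now let $f\in H^1$ and $u=\mathcal Gf$. Cosine series of $H^1$ functions can be differentiated termwise, so $\|\partial_au\|_{H^2}\lesssim\|\partial_af\|_{L^2}$ for $a\ge2$. The remaining third derivative is $\partial_1^3u=-\partial_1f-\sum_{a\ge2}\partial_1\partial_a^2u$.

(b) With $p=1-x_1+u$, equation (1) reads

$$u-\mathcal G(\nabla m\cdot\nabla u)=-\mathcal G\partial_1m.$$

The operator on the left is affine in $m$ and is a compact perturbation of the identity on $W^{2,4}$. At $m^*$ it is injective by the energy identity. Its inverse is therefore bounded and holomorphic nearby.

For the last claim, put $z=p(m)-p(m')$. Then

$$\int e^m|\nabla z|^2=\int(e^{m'}-e^m)\nabla p(m')\cdot\nabla\bar z,$$

and $\operatorname{Re}e^m$ has a positive lower bound near $m^*$. ∎

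### A.3. The Cancellation

Let $b\in H^1(\mathbb T;\mathbb R^d)$ and $j\ge1$. On functions with frequencies in $\Gamma_j$, define

$$A_j[b]e_\eta=\sum_{\xi\in\Gamma_j}i\,\hat b(\xi-\eta)\cdot\mathbf k(\xi,\eta)\,e_\xi,\qquad \mathbf k(\xi,\eta)=\frac12\sqrt{\frac{\lambda(\xi)}{\lambda(\eta)}}\Big(\frac\xi{|\xi|^2}+\frac\eta{|\eta|^2}\Big).$$

This operator preserves real functions. Its matrix in the orthonormal basis $\sqrt{\lambda(\xi)}\,e_\xi$ is skew-Hermitian. It therefore generates rotations that preserve the law of $m_j$. Define the remainder on $\Omega$ by

$$Q_j[b]u=\mathcal G(b\cdot\nabla u)-A_j[b]u.$$

**Lemma 2.** *For $\eta\in\Gamma_j$ and $2\le t\le3$,*

$$\|A_j[b]e_\eta\|_\infty\lesssim2^{-j/2}\|b\|_{H^1},\qquad \|Q_j[b]\|_{HS(\mathcal H_{\mathbb T},H^t(\Omega))}\lesssim2^{j(t-3)}\|b\|_{H^1}.$$

*Proof.* Put $N=2^j$ and $A=A_j[b]$, and assume $\|b\|_{H^1}=1$. For $\xi,\eta\in\Gamma_j$,

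$$|\mathbf k(\xi,\eta)|\lesssim N^{-1},\qquad \big||\xi|^2\mathbf k(\xi,\eta)-\eta\big|\lesssim|\xi-\eta|.$$

Since $d\le3$, Cauchy–Schwarz gives $\sum_{|\zeta|\le2N}|\hat b(\zeta)|\lesssim N^{1/2}$. This proves the first bound.

For the second, we have $\lambda\asymp N^{-d-3}$ on $\Gamma_j$. By interpolation, it suffices to prove

$$\sum_{\eta\in\Gamma_j}\|Q_j[b]e_\eta\|_{H^t}^2\lesssim N^{d+2t-3}\qquad\text{for }t=2,3. \tag{7}$$

Split the remainder into an interior part and a boundary part:

$$Q_j[b]e_\eta=\mathcal Gr_\eta-(I+\mathcal G\Delta)Ae_\eta,\qquad r_\eta=b\cdot\nabla e_\eta+\Delta Ae_\eta.$$

*Interior part.* The coefficient $\hat r_\eta(\eta+\zeta)$ is $O(|\hat b(\zeta)|\min(|\zeta|,N))$ if $\eta+\zeta\in\Gamma_j$, and $O(N|\hat b(\zeta)|)$ otherwise. The second case occurs for $O(N^{d-1}\min(|\zeta|,N))$ values of $\eta\in\Gamma_j$. Thus

$$\sum_\eta\|r_\eta\|_{H^{t-2}}^2\lesssim N^{d+1}\sum_\zeta|\hat b(\zeta)|^2(N+|\zeta|)^{2t-4}\min(|\zeta|,N)\lesssim N^{d+2t-3}.$$

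Lemma 1(a) gives the required bound for $\mathcal Gr_\eta$.

*Boundary part.* The operator $I+\mathcal G\Delta$ is bounded on $H^t(\Omega)$ and annihilates functions that vanish near $\partial\Omega$. We may therefore replace $Ae_\eta$ by $\theta Ae_\eta$. Here $\theta=1$ near $\partial\Omega$, $\theta$ is supported in the boundary layer of width $1/N$, and $|\nabla^k\theta|\lesssim N^k$.

For each multi-index $\alpha$, the Fourier coefficients show that

$$\|e_{-\eta}\,\partial^\alpha Ae_\eta\|_{H^1}\lesssim N^{|\alpha|-1}.$$

By the trace inequality on parallel slices, the $L^2$ norm of a function on the layer is at most $CN^{-1/2}$ times its $H^1$ norm. Leibniz's rule now gives $\|\theta Ae_\eta\|_{H^t}^2\lesssim N^{2t-3}$. Summing over the $O(N^d)$ frequencies proves (7). ∎

### A.4. The Formula

By a *test function* we mean a $C^1$ function of finitely many point values of $m$ and $\mathbf v(m)$ in $\bar\Omega$.

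**Proposition 1.** *Fix $\psi$ as in Section 2.2 and $m^*\in B$. For all small $\varrho>0$ there is a smooth $\chi:B\to[0,1]$, independent of $\sigma$, that equals one near $m^*$ and is supported within distance $2\varrho$ of it, with the following property.*

*For all large $J$ there are functions $T_J(m)\in C^1(\bar\Omega)$ and $\beta_J(m)\in\mathbb R$, with $\beta_J=0$ off the support of $\chi$, such that every test function $F$ satisfies*

$$\mathbb E\big[\chi\,DF\,[\psi(p)-T_J]\big]=\mathbb E[F\beta_J]. \tag{8}$$

*Moreover,*

$$\mathbb E\|T_J\|_{C^1}^2\lesssim2^{-J/2},\qquad \sigma^2\,\mathbb E\beta_J^2\lesssim J^{d-2}. \tag{9}$$

*If $d=2$ and $m^*=0$, then also*

$$\limsup_{\sigma\to0}\ \sup_J\ \sigma^2\,\mathbb E\beta_J^2\le\|\psi(1-x_1)\|_{\mathcal H}^2. \tag{10}$$

*Proof.* All balls are in $B$ and centered at $m^*$. Take $\varrho$ so small that the complex ball of radius $6\varrho$ lies in the neighborhood of Lemma 1(b). Choose $j_0\ge1$ with $\|m^*-m^*_{<j_0}\|_B<\varrho$. If $m$ lies in the ball of radius $a\varrho$ and $j\ge j_0$, then $m_{<j}$ lies in the ball of radius $(a+1)\varrho$.

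Let $\chi_a$ be a smooth radial cutoff that equals one on the ball of radius $a\varrho$ and is supported in the ball of radius $(a+1)\varrho$. Set $\chi=\chi_1$.

*Step 1: the smooth part.* Put $b(m)=\nabla[\psi(p(m))]$ and

$$R(m)=\psi(p(m))-\sum_{j\ge j_0}\mathcal G\big(b(m_{<j})\cdot\nabla m_j\big).$$

Equation (1) gives $-\Delta[\psi(p)]=b(m)\cdot\nabla m-\psi''(p)\nabla p\cdot\nabla p$. Consequently,

$$\begin{aligned}R(m)={}&\psi(1)(1-x_1)+\psi(0)x_1+\mathcal G\big(b(m)\cdot\nabla m_{<j_0}-\psi''(p)\nabla p\cdot\nabla p\big)\\&+\sum_{j\ge j_0}\mathcal G\big((b(m)-b(m_{<j}))\cdot\nabla m_j\big).\end{aligned}$$

On the complex ball of radius $4\varrho$, Lemma 1(b) and (5) show that $b(m)-b(m_{<j})$ is $O(1)$ in $H^1$ and $O(2^{-1.4j})$ in $L^2$. Its product with $\nabla m_j$ therefore has $H^1$ norm

$$O\big(2^{-0.4j}+2^{-1.4j}2^{0.6j}\big),$$

which is summable. By Lemma 1(a), $R$ is bounded and holomorphic into $H^3(\Omega)\subset\mathcal H$. Cauchy's estimate bounds $DR$ on the ball of radius $3\varrho$.

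*Step 2: the decomposition.* Let $b_j=\chi_3(m_{<j})\,b(m_{<j})$, extended to $\mathbb T$ by a fixed bounded linear extension operator on $H^1$. The maps $b_j:B\to H^1(\mathbb T)$ and their derivatives are uniformly bounded, and $b_j$ depends only on $m_{<j}$. For $J\ge j_0$, put

$$A=\sum_{j\ge j_0}A_j[b_j]m_j,\qquad V_J=\sum_{j_0\le j\le J}Q_j[b_j]m_j,\qquad T_J=\sum_{j>J}Q_j[b_j]m_j,$$

and $U_J=\chi_2\,\mathcal E(R+V_J)$.

Given $m_{<j}$, the field $A_j[b_j]m_j$ is Gaussian. By Lemma 2, its pointwise variance is $O(\sigma^22^{-4j})$. Hence the series for $A$ converges in $L^{60}(\mathbb P;B)$, with norm $O(\sigma)$. Lemma 2 with $t=11/4$, together with $H^{11/4}\subset C^1(\bar\Omega)$, gives the bound on $T_J$ in (9). On the support of $\chi$,

$$(A+U_J)|_\Omega=\psi(p)-T_J.$$

*Step 3: integration by parts.* The function $\chi F$ is bounded and has a bounded derivative. Conditioning on all blocks except $m_j$ and using rotation invariance gives

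$$\mathbb E\big[D(\chi F)\,A_j[b_j]m_j\big]=0.$$

Summing over $j$ and applying (6), we get $\mathbb E[D(\chi F)(A+U_J)]=\mathbb E[\chi F\,\delta U_J]$. This is (8) with

$$\beta_J=\chi\,\delta U_J-D\chi\,[A+U_J].$$

*Step 4: the variance.* Lemma 2 with $t=s$ gives $\|Q_j[b]\|_{HS}^2\lesssim2^{j(d-3)}\|b\|_{H^1}^2$, with target space $\mathcal H$. The summands of $V_J$ are martingale differences, so

$$\mathbb E\|V_J\|_{\mathcal H}^2\lesssim\sigma^2\sum_{j\le J}2^{j(d-3)}\lesssim\sigma^2J^{d-2}.$$

Its derivative in a direction $u$ is

$$DV_J\,u=\sum_jQ_j[b_j]u_j+\sum_jQ_j[Db_j\,u]m_j.$$

The terms of the first sum act on orthogonal blocks, so its squared HS norm is $O(J^{d-2})$. For fixed $u$, the terms of the second sum are again martingale differences. Summing over an orthonormal basis of directions bounds its expected squared HS norm by

$$C\sigma^2\sum_{j\le J}2^{j(d-3)}\,\mathbb E\|Db_j\|_{HS}^2\lesssim J^{d-2}.$$

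Together with Step 1, this gives $\mathbb E\|DU_J\|_{HS}^2\lesssim J^{d-2}$. By (6),

$$\sigma\,(\mathbb E\beta_J^2)^{1/2}\le\big(\mathbb E\|\chi_2R\|_{\mathcal H}^2\big)^{1/2}+C\sigma J^{(d-2)/2}.$$

This proves (9). If $m^*=0$, then $R(0)=\psi(1-x_1)$, and dominated convergence gives (10). ∎

## Appendix B. Proof of Theorem 1

For $d=2$, the sequence $\beta_J$ is bounded in $L^2$. Let $\beta$ be a weak subsequential limit. Apply (8) to $F=g(m(x))f(\mathbf v)$, where $g\in C^1(\mathbb R)$ and $f$ is a bounded smooth function of finitely many velocity values.

By (3), the derivative of $f(\mathbf v)$ in the direction $\psi(p)$ vanishes. Letting $J\to\infty$ and using that $f$ is arbitrary, we obtain

$$\mathbb E\big[\chi\,\psi(p(x))\,g'(m(x))\mid\mathbf v\big]=\mathbb E\big[g(m(x))\,\beta\mid\mathbf v\big]. \tag{11}$$

Given $m^*$, choose $\psi$ with $\psi(p(m^*)(x))=2$. Choose $\varrho$ so small that $\psi(p(x))\ge1$ on the support of $\chi$. For nonnegative $\phi\in C_c(\mathbb R)$, take $g(z)=\int_{-\infty}^z\phi$. Then (11) yields

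$$\mathbb E[\chi\,\phi(m(x))\mid\mathbf v]\le\|\phi\|_{L^1}\,\mathbb E[\,|\beta|\mid\mathbf v].$$

Apply this to a countable family of $\phi$ approximating the indicators of rational intervals. Almost surely, the measure $\mathbb E[\chi\,\mathbf 1\{m(x)\in\cdot\}\mid\mathbf v]$ has a bounded density.

Since $B$ is separable, countably many of the sets $\{\chi=1\}$ cover it. The conditional law of $m(x)$ is therefore almost surely absolutely continuous. Its variance is positive, and integration over $x$ gives $\mathcal R_2(\sigma)>0$. ∎

## Appendix C. Proof of Theorem 2

*Lower limit.* Take $m^*=0$ and $h(x)=\psi(1-x_1)$. Equation (11) with $g=1$ gives $\mathbb E[\beta\mid\mathbf v]=0$. With $g(z)=z$ it then gives

$$\mathbb E[\chi\,\psi(p(x))]=\mathbb E\big[(m(x)-\mathbb E[m(x)\mid\mathbf v])\,\beta\big].$$

The left side tends to $h(x)$ as $\sigma\to0$. By Cauchy–Schwarz and (10),

$$\liminf_{\sigma\to0}\sigma^{-2}\,\mathbb E\operatorname{Var}(m(x)\mid\mathbf v)\ge\frac{h(x)^2}{\|h\|_{\mathcal H}^2}.$$

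On $\mathcal K$, the norm is equivalent to that of $H^{5/2}(0,1)$, so mean-zero polynomials are dense. The supremum of the right side over $\psi$ is thus $\sum_ih_i(x)^2$. Fatou's lemma gives $\liminf\sigma^{-2}\mathcal R_2(\sigma)\ge\mathcal R_*$.

*Upper limit.* By Lemma 1(b), $\sigma^{-1}(\mathbf v(\sigma w)-\mathbf e_1)\to\mathcal Lw$ almost surely in $L^2(\Omega)$, where

$$\mathcal Lh=h\,\mathbf e_1-\nabla\dot p,\qquad \dot p=-\mathcal G\partial_1h.$$

If $\mathcal Lh=0$, then $\dot p$ depends only on $x_1$, vanishes at both ends, and has derivative $h$. Together with (3), this shows that the kernel of $\mathcal L$ in $\mathcal H$ is $\mathcal K$. Linear Gaussian conditioning gives

$$\mathbb E\|w-\mathbb E[w\mid\mathcal Lw]\|_{L^2}^2=\mathcal R_*.$$

Approximate $\mathbb E[w\mid\mathcal Lw]$ in mean square by $\Phi(\mathcal Lw)$, with $\Phi$ bounded and continuous. Estimating $m$ by $\sigma\Phi(\sigma^{-1}(\mathbf v-\mathbf e_1))$ shows that $\limsup\sigma^{-2}\mathcal R_2(\sigma)\le\mathcal R_*$.

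*Upper bound in (4).* The curl of $\mathcal Lw$ is $-\partial_2w$. Hence $\mathcal Lw$ determines $w-\int_0^1w\,dx_2$. The missing average has variance at most $\int_{\mathbb R}c_\kappa(0,t)\,dt=4/\kappa$.

*Lower bound in (4).* For $a>0$, let $U_a$ equal one on $[0,a]$, and equal $u(r)=e^{-r}(1+r+r^2/2)$ at distance $r$ from that interval. The squared $L^2(0,\infty)$ norms of $u,u',u'',u'''$ are $33/16$, $3/16$, $1/16$ and $3/16$. Therefore

$$I_k=\frac1{2\pi}\int(1+\zeta^2)^k|\hat U_a(\zeta)|^2\,d\zeta$$

satisfies $I_2=a+5$ and $I_3=a+6$. It follows that $I_{5/2}\le\sqrt{I_2I_3}\le a+5.5$.

Now put $a=a(\omega)=\sqrt{\kappa^2+\omega^2}$. Given $h$ on $\mathbb R$, consider the function on $\mathbb R^2$ whose Fourier transform in $x_1$ is $\hat h(\omega)U_a(ax_2)$. It equals $h(x_1)$ on $\Omega$. Since $\hat c_\kappa(\xi)=6\pi\kappa^3(\kappa^2+|\xi|^2)^{-5/2}$, this extension shows that

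$$\|h\|_{\mathcal H}^2\le\frac1{2\pi}\int\frac{|\hat h(\omega)|^2}{S(\omega)}\,d\omega,\qquad S(\omega)=\frac{6\pi\kappa^3}{a^4(a+5.5)}.$$

The right side is the squared Cameron–Martin norm for the stationary Gaussian process $Y$ with spectral density $S$. Comparing unit balls under the constraint $\int_0^1h=0$ gives

$$\sum_ih_i(x)^2\ge\operatorname{Var}\Big(Y(x_1)\,\Big|\int_0^1Y\Big).$$

Let $\mathcal C$ be the covariance operator of $Y$ on $L^2(0,1)$. Its norm is at most $\sup S=S(0)$. Integrating over $x$ yields

$$\mathcal R_*\ge\operatorname{Var}Y(0)-\frac{\|\mathcal C1\|^2}{\langle\mathcal C1,1\rangle}\ge\operatorname{Var}Y(0)-\frac{6\pi}{\kappa(\kappa+5.5)}.$$

Finally, $d\mu=\frac34\kappa^4a^{-5}d\omega$ is a probability measure with $\int a^{-1}d\mu=9\pi/(32\kappa)$. Jensen's inequality gives

$$\operatorname{Var}Y(0)=\frac4\kappa\int\frac{d\mu}{1+5.5/a}\ge\frac4{\kappa+5.5\cdot9\pi/32}\ge\frac4{\kappa+5}.\qquad∎$$

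## Appendix D. Proof of Theorem 3

### D.1. Identifiability

Write $x=(x',t)$ and $\xi=(\eta,\zeta)$, and let $\Sigma=(0,1)^2\times\{0\}$ be the bottom wall. On the two-dimensional torus $\mathbb T'=\{t=0\}$, put

$$f=m(\cdot,0),\qquad g=\partial_3m(\cdot,0).$$

These fields are independent because $\lambda$ is even in $\zeta$. Their Fourier coefficients have variances $O((1+|\eta|)^{-5})$ and $O((1+|\eta|)^{-3})$, respectively. From (1),

$$\omega_{ik}:=\partial_iv_k-\partial_kv_i=v_k\,\partial_im-v_i\,\partial_km. \tag{12}$$

We need three standard facts.

*Regularity.* Almost surely $m\in C^{1,0.49}$. Schauder estimates at a flat Neumann boundary [18, Chapter 6] give $\mathbf v\in C^{1,0.49}$ locally on $\Omega\cup\Sigma$. After multiplication by a cutoff, its horizontal slices are therefore bounded in $H^\gamma(\mathbb T')$, where $\gamma=1.48$.

*Unique continuation.* An $H^2_{\rm loc}$ function on a connected open set that satisfies $|\Delta p|\le C|\nabla p|$ and is constant on an open subset is constant [19, Section 17.2]. Hence $\{\mathbf v\ne0\}$ is dense in $\Omega$. It is also dense in $\Sigma$, since otherwise $p$ could be extended by a constant across part of the wall.

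*Products.* Let $U,V$ be centered, jointly Gaussian and jointly stationary fields on $\mathbb T'$. By Isserlis' formula and Cauchy–Schwarz, each Fourier coefficient of $UV$ has variance at most $2\operatorname{Var}U(0)\sup_\eta\mathbb E|\hat V(\eta)|^2$. Since $\gamma>1$,

$$\mathbb E\|UV-\mathbb E[UV]\|_{H^{-\gamma}}^2\lesssim\operatorname{Var}U(0)\,\sup_\eta\mathbb E|\hat V(\eta)|^2. \tag{13}$$

Fix a real, even $\varphi\in C_c^\infty(\{1<|\eta|<2\})$. With $N=2^j$, define

$$\hat G_j(\eta)=N^2\varphi(\eta/N)\,\hat g(\eta),\qquad \hat\Theta_j(\eta,t)=|\eta|^{-1}e^{-t|\eta|}\,\hat G_j(\eta).$$

The fields $G_j$ are independent, and $\mathbb E|\hat G_j(\eta)|^2\lesssim N$. The function $\Theta_j$ is harmonic for $t>0$, and $-\partial_3\Theta_j=G_j$ at $t=0$. We write $\mathbf v'=(v_1,v_2)$.

**Step 1: the velocity at the wall.** We construct deterministic symmetric matrices $M_j\to M$ such that, almost surely,

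$$\int_\Sigma u\,G_j\,\mathbf v'=-\int_\Sigma u\,M_j\mathbf v'+O\big(\|u\|_{C^2}N^{-1/3}\big). \tag{14}$$

The random constant is uniform in $j$ and in smooth $u$ supported in a given compact subset of $\Sigma$.

Extend $u$ into $\Omega$ by multiplying it by a fixed cutoff in $t$ that equals one near $0$ and vanishes for $t\ge1/2$. Let $b\in\{1,2\}$. The weak form of (1) gives

$$\int_\Omega\partial_b\mathbf v\cdot\nabla(u\Theta_j)=-\int_\Omega\mathbf v\cdot\nabla\partial_b(u\Theta_j)=0.$$

Hence $\int\sum_i\omega_{ib}\,\partial_i(u\Theta_j)=\int\nabla v_b\cdot\nabla(u\Theta_j)$. By Green's formula and $\partial_3u|_\Sigma=0$, the last integral equals

$$\int_\Sigma u\,v_b\,G_j+\int_\Omega\Theta_j\,(2\nabla v_b\cdot\nabla u+v_b\Delta u).$$

Using (12), we obtain

$$\int_\Sigma u\,v_b\,G_j=\int_\Omega u\sum_i(v_b\,\partial_im-v_i\,\partial_bm)\,\partial_i\Theta_j+O\big(\|u\|_{C^2}\|\Theta_j\|_{L^1}\big). \tag{15}$$

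Put $\mu_{ki}(t)=\mathbb E[\partial_km\,\partial_i\Theta_j](x',t)$, which does not depend on $x'$. The bound $\operatorname{Var}\Theta_j(x',t)\lesssim Ne^{-2Nt}$ and (13) give

$$\mathbb E\|\Theta_j\|_{L^1}+\mathbb E\int_0^\infty\big\|(\partial_km\,\partial_i\Theta_j)(\cdot,t)-\mu_{ki}(t)\big\|_{H^{-\gamma}}\,dt\lesssim N^{-1/2}.$$

By Markov's inequality and Borel–Cantelli, both random quantities are almost surely $O(N^{-1/3})$. We may thus replace each product $\partial_km\,\partial_i\Theta_j$ in (15) by $\mu_{ki}(t)$. Since $|\mu_{ki}(t)|\lesssim N^{3/2}e^{-Nt}$, we may then replace $u\mathbf v$ by its value at $t=0$, at a cost of $O(\|u\|_{C^1}N^{-1/2})$.

It remains to integrate the means. Green's formula gives

$$\int_0^\infty\sum_i\mu_{ii}\,dt=\mathbb E[fG_j]=0.$$

For the other terms, use

$$\mathbb E\big[\hat m(\eta,t)\overline{\hat g(\eta)}\big]=\sigma^2\sum_\zeta\lambda(\eta,\zeta)\,\zeta\sin(\zeta t).$$

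This is even in $\eta$, so $\mu_{b3}=0$. The tangential entries of $\int_0^\infty\mu\,dt$ form the matrix

$$M_j=\sigma^2N^2\sum_{\eta,\zeta}\varphi(\eta/N)\,\frac{\eta\eta^{\mathsf T}}{|\eta|}\,\frac{\zeta^2\lambda(\eta,\zeta)}{|\eta|^2+\zeta^2}.$$

This proves (14). Since $\lambda(\xi)\sim C|\xi|^{-6}$, these Riemann sums converge to

$$M=C_0\int\varphi(\eta)\,\eta\eta^{\mathsf T}|\eta|^{-6}\,d\eta,\qquad C_0>0.$$

We fix three functions $\varphi$, concentrated near three distinct lines, whose matrices $M$ span the symmetric $2\times2$ matrices.

**Step 2: a statistic that recovers $\nabla f$.** Write $\mathbf a\wedge\mathbf b=a_1b_2-a_2b_1$. By (12), $\omega_{12}=\nabla f\wedge\mathbf v'$ on $\Sigma$. We claim that, almost surely, for all $\theta\in C_c^\infty(\Sigma)$,

$$\frac1J\sum_{j=1}^J\int_\Sigma\theta\,\omega_{12}\,G_j\ \longrightarrow\ -\int_\Sigma\theta\,\nabla f\wedge M\mathbf v' \tag{16}$$

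as $J\to\infty$ through the perfect squares. For large $j$, split $f=f^{\rm lo}+f^{\rm mid}+f^{\rm hi}$ at the frequencies $N^{1/10}$ and $N/2$.

*High frequencies.* The field $\nabla f^{\rm hi}$ has variance $O(N^{-1})$. By (13), $G_j\nabla f^{\rm hi}$ has bounded second moment in $H^{-\gamma}$. Given $f$, these fields are centered and independent over $j$. Their average has second moment $O(1/J)$, so it tends to zero almost surely along the squares.

*Middle frequencies.* The product $G_j\nabla f^{\rm mid}$ has frequencies at least $N/2$ and pointwise variance $O(N^{3-1/10})$. Its second moment in $H^{-\gamma}$ is $O(N^{2.9-2\gamma})=O(N^{-0.06})$, which is summable in $j$.

Since $\theta\mathbf v'\in H^\gamma$, neither of these parts contributes to the limit.

*Low frequencies.* Apply (14) with $u=\theta\,\partial_af^{\rm lo}$ for $a=1,2$. Bernstein's inequality gives $\|u\|_{C^2}\lesssim N^{3/10}\|\nabla f\|_{L^2}$, so the error in (14) tends to zero. Also $u\to\theta\,\partial_af$ in $L^2$. This proves (16).

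**Step 3: uniqueness on the wall.** Draw two fields $m,\tilde m$ on $\mathbb T$ independently from the conditional law given $\mathbf v$. Each has the prior as its marginal law. Almost surely they have the same velocity, and both satisfy (16).

On $\Sigma$ we have $v_3=0$, so (12) gives $\omega_{3b}=v_bg=v_b\tilde g$. Since $\{\mathbf v\ne0\}$ is dense, $g=\tilde g$ on $\Sigma$. The multiplier $\varphi(\eta/N)$ has a rapidly decaying kernel. Hence $G_j-\tilde G_j\to0$ uniformly on compact subsets of $\Sigma$, and the two limits in (16) coincide.

It follows that $\nabla(\tilde f-f)\wedge M\mathbf v'=0$ for every symmetric $M$. Where $\mathbf v'\ne0$, the vectors $M\mathbf v'$ span $\mathbb R^2$. By continuity, $\tilde f-f$ is constant on $\Sigma$.

Now $\nabla\tilde p=e^{m-\tilde m}\nabla p$, and both pressures fall from one to zero along $\Sigma$. The constant is therefore zero, and $\tilde p=p$ on $\Sigma$.

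**Step 4: uniqueness in the interior.** Put $z=\tilde p-p$. Since $\nabla z$ is parallel to $\nabla p$, the field $z^2\nabla p$ has zero curl. It thus equals $\nabla\Psi$ for some $\Psi\in C^1(\bar\Omega)$.

The function $z$ vanishes on the inflow face, on the outflow face, and on the wall $\Sigma$ joining them. We may therefore normalize $\Psi$ to vanish on both Dirichlet faces. Testing (1) with $\Psi$ gives

$$\int_\Omega e^mz^2|\nabla p|^2=0.$$

Since $\nabla p\ne0$ on a dense set, $z=0$, and then $m=\tilde m$ on $\Omega$. Two conditionally independent draws agree almost surely, so the conditional law of $m|_\Omega$ is a point mass. This proves (i). ∎

### D.2. The Logarithmic Lower Bound

Apply Proposition 1 with $m^*=0$ and $\psi(z)=2z-1$. Take $\varrho$ so small that $\psi(p(x))\ge1/4$ whenever $x_1\le1/4$ and $m$ is in the support of $\chi$. A centered Gaussian measure on a separable Banach space charges every ball about the origin, so $\mathbb E\chi>0$. By (9), there are $J_0$ and $c_0>0$ such that

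$$\mathbb E\big[\chi\,(\psi(p)-T_J)(x)\big]\ge c_0\qquad\text{for }J\ge J_0,\ x_1\le1/4.$$

Fix such an $x$. Independent randomization cannot reduce the squared error, and estimators can be truncated. It therefore suffices to consider a bounded function $\hat\theta(y)$ estimating $m(x)$. Then $F=m(x)-\mathbb E[\hat\theta\mid m]$ is a test function. Put

$$Z=\frac\chi\tau\sum_i\varepsilon_i\,\mathbf a_i\cdot(D\mathbf v\,[T_J])(x^{(i)}).$$

Differentiating the Gaussian likelihood and using (3) gives

$$\chi\,DF\,[\psi(p)-T_J]=\chi\,(\psi(p)-T_J)(x)+\mathbb E[\hat\theta Z\mid m].$$

Since $\mathbb E[Z\mid m]=0$, identity (8) becomes

$$\mathbb E\big[\chi\,(\psi(p)-T_J)(x)\big]=\mathbb E\big[(m(x)-\hat\theta)(\beta_J+Z)\big].$$

On the support of $\chi$, the operators $D\mathbf v:C^1(\bar\Omega)\to C(\bar\Omega)$ are uniformly bounded by Lemma 1(b). Writing $n=N_y/\tau^2$, we get from (9)

$$\mathbb E(\beta_J+Z)^2\le C\,(J+n2^{-J/2}),\qquad C=C(\sigma,\kappa).$$

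Choose $J=J_0+\lceil2\log_2(2+n)\rceil$. Cauchy–Schwarz gives $\mathbb E(m(x)-\hat\theta)^2\ge c/\log(2+n)$, uniformly for $x_1\le1/4$. Integrating over this region proves (ii). ∎
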